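\documentclass[aps,pra,onecolumn]{revtex4-1}

\usepackage{amsthm,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Complete Positivity and Subspace Stabilization for Master Equations with Continuous Memory Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask whether a time-convolution master equation can be completely positive and stabilize a subspace at the same time. Systems are finite dimensional, and the memory kernel $\gamma$ is continuous with $\gamma(0)>0$. For a real kernel multiplying an arbitrary Lindblad generator, we find a finite algebraic condition on the generator that is necessary and sufficient for some such kernel to give completely positive dynamics. For the Born equation with one coupling operator $L$, some Hamiltonian and kernel give completely positive dynamics if and only if $L^\dagger L=\alpha I+\beta L+\kappa L^2$ with $|\kappa|\le1$. Positivity of that equation excludes every proper attractive subspace, whereas two coupling operators can stabilize any nonzero subspace. For the input-output variant of the equation with a real kernel, complete positivity and a proper attractive subspace together force $H=\omega L^\dagger L+\mathrm{const}$ and $2\gamma(0)\le\omega^2\Vert L\Vert^2$. This bound is attained, and necessary and sufficient conditions are obtained when $L^2=0$.
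\end{abstract}

\maketitle

\section{Introduction}

Qubit initialization, cooling and entanglement generation all require that a quantum system be driven into a prescribed subspace. For Lindblad dynamics, Ticozzi and Viola characterized the subspaces that are invariant and attractive \cite{TV08,TV09}. Zhang, Liu, Dong, Feng and Pan \cite{ZLDFP} carried this analysis over to the time-convolution equation of non-Markovian input-output networks \cite{ZLWJN}, whose parameters are a Hamiltonian $H$, a coupling operator $L$ and a kernel $\gamma$. Their Lyapunov argument needs the state to remain positive. They therefore assume that $\gamma$ belongs to the set of kernels giving completely positive (CP) dynamics, and they take this set to contain the exponentials.

That set depends on $H$ and $L$. We ask when it is nonempty, and in particular whether it can be nonempty for a system with an attractive subspace.

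It is well known that memory can destroy positivity. Barnett and Stenholm showed this for a damped oscillator \cite{BS01}, and particular qubit models were analysed in \cite{Daffer,Maniscalco,BV08}. Budini constructed CP equations from renewal processes \cite{Budini}. The closest work to ours is that of Breuer and Vacchini \cite{BV08,BV09}. They gave sufficient conditions in terms of solutions of scalar Volterra equations, a necessary and sufficient condition of the same kind for jumps between lattice sites, and a short-time obstruction for the thermal qubit. Further sufficient conditions appear in \cite{CK16,Vacchini16,Watanabe}. Ref.~\cite{KS26} characterizes a different class of equations, in which the state depends on its whole history through CP maps and the loss term has no memory. To our knowledge, it has not been determined which Lindblad generators admit a continuous scalar kernel with CP dynamics.

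We settle this in finite dimension for real continuous kernels with $\gamma(0)>0$. Either every such kernel violates complete positivity at all sufficiently small times, or every sufficiently short-lived exponential kernel preserves it forever. A finite algebraic test decides between the two cases (Theorem~\ref{t:general}). For one coupling operator the test becomes a quadratic identity, which remains necessary for the Born equation with any Hamiltonian (Theorem~\ref{t:single}). It follows that a positive Born equation with one coupling operator has no proper attractive subspace (Theorem~\ref{t:nogo}). The input-output equation differs slightly from the Born equation, and this difference leaves a narrow exception in which $H$ is tied to $L^\dagger L$ (Theorems~\ref{t:rigid} and \ref{t:pump}).

Section II presents the models. Section III characterizes complete positivity, and Section IV treats subspace attractivity. Section V revisits the three-level example of \cite{ZLDFP}, and Section VI concludes.

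\section{Non-Markovian System Models}

The Hilbert space $\mathcal H_I$ has dimension $d<\infty$. Write $\mathcal A=-i[H,\cdot]$, $U_t=e^{iHt}$, and $A(t)=U_tAU_{-t}$ for a fixed operator $A$. The \emph{input-output equation} of \cite{ZLWJN,ZLDFP} is
\begin{equation}\label{io}
\dot\rho=\mathcal A\rho+\int_0^t\big\{\gamma(u)[L\rho(t-u),L^\dagger(-u)]+\text{h.c.}\big\}du .
\end{equation}
The \emph{Born equation}, or second-order Nakajima--Zwanzig equation \cite{BP}, also propagates the retarded state freely over the delay. With finitely many coupling operators $L_k$ it reads
\begin{equation}\label{born}
\dot\rho=\mathcal A\rho+\sum_k\int_0^t\big\{\gamma^*(u)\big[L_k(-u)\,(e^{u\mathcal A}\rho(t-u)),L_k^\dagger\big]+\text{h.c.}\big\}du .
\end{equation}
For $H=0$ and real $\gamma$, both are instances of the \emph{scalar-kernel equation}
\begin{equation}\label{scalar}
\dot\rho=\int_0^t\gamma(u)\,\mathcal L\rho(t-u)\,du,\qquad
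\mathcal L\rho=\mathcal J\rho-K\rho-\rho K^\dagger,\qquad
\mathcal J\rho=2\sum_kL_k\rho L_k^\dagger .
\end{equation}
Put $M=\sum_kL_k^\dagger L_k$. In (\ref{scalar}) we allow any $K$ with $K+K^\dagger=2M$, so that $\mathcal L$ is an arbitrary Lindblad generator, and we set $H=0$. For (\ref{io}) and (\ref{born}), $\mathcal L$ denotes the generator with $K=M$. In all cases the linear solution map is $\Phi_t:\rho(0)\mapsto\rho(t)$.

\begin{definition}
A kernel is regular if it is continuous on $[0,\infty)$ and $\gamma_0:=\gamma(0)>0$. In (\ref{io}) and (\ref{scalar}) it must also be real. The dynamics is initially CP (initially positive) if $\Phi_t$ is CP (positive) along some sequence of positive times tending to $0$.
\end{definition}

All kernels below are regular. For a superoperator $\Psi=\sum_jA_j\cdot B_j^\dagger$ and a linear functional $f$ on operators, let
\[
\Psi[f]=\sum_jf(A_j)\overline{f(B_j)} .
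\]
This is the quadratic form of the Choi matrix, so $\Psi$ is CP if and only if $\Psi[f]\ge0$ for all $f$ \cite{Choi}. Likewise, $\Psi$ is positive if and only if $\Psi[f]\ge0$ for all \emph{rank-one} functionals $f(A)=\langle\xi,A\psi\rangle$.

Each of the three models has the form $\dot\rho=\mathcal A\rho+\mathcal K*\rho$, with $\mathcal K$ continuous and $\mathcal K(0)=\gamma_0\mathcal L$. The map $\tilde\Phi_t=e^{-t\mathcal A}\Phi_t$ has the same positivity properties as $\Phi_t$. Iterating its Volterra equation gives
\begin{equation}\label{dyson}
\tilde\Phi_t=\mathrm{id}+\iint_{0\le r\le s\le t}\mathcal V(s,r)\,dr\,ds+\frac{\gamma_0^2t^4}{24}\mathcal L^2+o(t^4),
\qquad \mathcal V(s,r)=e^{-s\mathcal A}\mathcal K(s-r)e^{r\mathcal A}.
\end{equation}
On this triangle we write $u=s-r$ and use
\begin{equation}\label{ints}
\iint1=\frac{t^2}2,\qquad\iint u=\frac{t^3}6,\qquad\iint u^2=\frac{t^4}{12},\qquad\iint\Big(s-\frac t2\Big)\Big(r-\frac t2\Big)=0 .
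\end{equation}
Call $f$ a \emph{test functional} if $f(I)=0$ and $f(L_k)=0$ for all $k$. Terms of $\mathcal L^2$ having $I$ or some $L_k$ on one side vanish on such an $f$, so
\begin{equation}\label{L2}
\mathcal L^2[f]=4\sum_{j,k}|f(L_jL_k)|^2+2|f(K)|^2 .
\end{equation}

\section{Complete Positivity}

We begin with an obstruction that depends on neither the Hamiltonian nor the kernel.

\begin{lemma}\label{l:test}
If (\ref{born}) or (\ref{scalar}) is initially CP, then every test functional satisfies
\begin{equation}\label{ineq}
|f(K)|^2\le\sum_{j,k}|f(L_jL_k)|^2 .
\end{equation}
If the dynamics is initially positive, (\ref{ineq}) holds for rank-one test functionals. Moreover, (\ref{ineq}) holds for all test functionals if and only if there are complex coefficients with
\begin{equation}\label{Q}
K=\alpha I+\sum_k\beta_kL_k+\sum_{j,k}\kappa_{jk}L_jL_k,\qquad\sum_{j,k}|\kappa_{jk}|^2\le1 .
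\end{equation}
\end{lemma}

\begin{proof}
Take a unit vector $\psi$ and set
\[
f_t(A)=f(A(-t/2))+\theta t^2\langle\psi,A(-t/2)\psi\rangle,\qquad\theta=\gamma_0f(K)/2 .
\]
If $f=\langle\xi,\cdot\,\psi\rangle$, we use that same $\psi$, so that $f_t$ has rank one. We have $f_t(I)=\theta t^2$ and $f_t(L_k(s))=i(s-t/2)f([H,L_k])+O(t^2)$. For (\ref{born}),
\[
\mathcal V(s,r)\rho=\gamma^*(u)\sum_k[L_k(r)\rho,L_k^\dagger(s)]+\text{h.c.}
\]
Hence, uniformly on the triangle,
\[
\mathcal V(s,r)[f_t]=2\gamma_0\Big(s-\frac t2\Big)\Big(r-\frac t2\Big)\sum_k|f([H,L_k])|^2-2\gamma_0t^2\,\mathrm{Re}\big(f(K)\bar\theta\big)+o(t^2).
\]
The same formula holds for (\ref{scalar}), with $H=0$. Now (\ref{dyson})--(\ref{L2}) give
\[
\lim_{t\downarrow0}\frac{\tilde\Phi_t[f_t]}{t^4}
=|\theta|^2-\gamma_0\mathrm{Re}\big(f(K)\bar\theta\big)+\frac{\gamma_0^2}{24}\mathcal L^2[f]
=\frac{\gamma_0^2}6\Big(\sum_{j,k}|f(L_jL_k)|^2-|f(K)|^2\Big),
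\]
which proves the first two claims.

If (\ref{ineq}) holds for all test functionals, then $(f(L_jL_k))_{j,k}\mapsto f(K)$ is a well-defined linear form of Euclidean norm at most $1$ on a subspace. Represent it by $(\kappa_{jk})$. Every test functional annihilates $K-\sum\kappa_{jk}L_jL_k$, which gives (\ref{Q}). The converse is the Cauchy--Schwarz inequality.
\end{proof}

The full criterion involves longer products. Let $\mathcal W_p$ be the span of all products of at most $p$ of the $L_k$, with $\mathcal W_0=\mathbb CI$, and let $\mathcal W=\bigcup_p\mathcal W_p$. Starting from $E_0=I$, choose a basis $\{E_a\}$ of $\mathcal W$ with degrees $|a|$ such that $\{E_a:|a|\le p\}$ is a basis of $\mathcal W_p$ for each $p$. The superoperators
\[
\Psi=\sum_{a,b}\chi_{ab}(\Psi)\,E_a\cdot E_b^\dagger
\]
form an algebra $\mathfrak W$, and $\Psi\in\mathfrak W$ is CP if and only if the matrix $\chi(\Psi)$ is positive semidefinite.

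Suppose (\ref{Q}) holds. Then $\mathcal L^n$ is a sum of terms $A\cdot B^\dagger$ with $A\in\mathcal W_p$, $B\in\mathcal W_q$ and $p+q=2n$. Therefore
\begin{equation}\label{degree}
\chi_{ab}(\mathcal L^n)=0\quad\text{whenever }2n<|a|+|b| .
\end{equation}
Define a Hermitian matrix $G$, of size at most $d^2$, by
\[
G_{ab}=\frac{\chi_{ab}(\mathcal L^n)}{(2n)!}\ \text{ if }|a|+|b|=2n,\qquad G_{ab}=0\ \text{ if }|a|+|b|\text{ is odd}.
\]

\begin{theorem}[Generators Admitting Memory]\label{t:general}
For a Lindblad generator $\mathcal L$, the following are equivalent.

(i) Equation (\ref{scalar}) is initially CP for some regular kernel.

(ii) Condition (\ref{Q}) holds and $G\ge0$.

(iii) There is $\varepsilon_0>0$ such that (\ref{scalar}) is CP at all times for every kernel $\gamma_0e^{-\Gamma t}$ with $0<\sqrt{\gamma_0}\le\varepsilon_0\Gamma$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). By Lemma~\ref{l:test}, we may assume (\ref{Q}) in the other two implications. Let $D_x=\mathrm{diag}(x^{|a|})$. If $0<x\le1$ and $|m_n|\le C^n(2n)!/n!$, then (\ref{degree}) gives
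\begin{equation}\label{scaling}
\Big[D_x^{-1}\chi\Big(\sum_n\frac{m_nx^{2n}}{(2n)!}\mathcal L^n\Big)D_x^{-1}\Big]_{ab}=m_{(|a|+|b|)/2}\,G_{ab}+O(x).
\end{equation}
The main term is read as $0$ when $|a|+|b|$ is odd. The error constant depends only on $C$, $\mathcal L$ and the basis.

\textbf{Necessity} of (ii). We have $\Phi_t=\sum_nw_n(t)\mathcal L^n$, where $w_0=1$ and $w_{n+1}(t)=\int_0^t(\gamma*w_n)(s)ds$. Put $x=\sqrt{\gamma_0}\,t$ and $m_n=(2n)!\,w_n(t)/x^{2n}$. By continuity of $\gamma$, $|m_n|\le2^n$ for small $t$, and each $m_n\to1$ as $t\downarrow0$. Thus $D_x^{-1}\chi(\Phi_t)D_x^{-1}\to G$, and (i) implies $G\ge0$. This argument does not use $K+K^\dagger=2M$.

\textbf{Sufficiency} of (ii) for (iii). After rescaling time, $\gamma(t)=\varepsilon^2e^{-t}$ with $\varepsilon=\sqrt{\gamma_0}/\Gamma$. Equation (\ref{scalar}) becomes
\begin{equation}\label{tele}
\ddot\Phi+\dot\Phi=\varepsilon^2\mathcal L\Phi,\qquad\Phi_0=\mathrm{id},\quad\dot\Phi_0=0 .
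\end{equation}

\emph{Step 1: strict positivity.} Expanding in the number of jumps gives
\begin{equation}\label{jumps}
e^{\tau\mathcal L}[f]=\sum_{p\ge0}2^p\sum_{k_1,\dots,k_p}\int\big|f(e^{-\tau_0K}L_{k_1}e^{-\tau_1K}\cdots L_{k_p}e^{-\tau_pK})\big|^2d\tau_1\cdots d\tau_p ,
\end{equation}
where $\tau_j\ge0$ and $\tau_0+\dots+\tau_p=\tau$. If this vanishes for some $\tau>0$, evaluation at $\tau_0=\tau$ shows that $f$ annihilates $e^{-\tau K}\mathcal W=\mathcal W$. Hence $\chi(e^{\tau\mathcal L})>0$ for all $\tau>0$.

Next, let $f(E_a)=0$ for all $|a|\ne p$. Keep only the $p$-jump term in (\ref{jumps}), divide by $\tau^p/p!$ and let $\tau\downarrow0$. By (\ref{degree}),
\[
(2p)!\sum_{a,b}G_{ab}f(E_a)\overline{f(E_b)}\ge2^p\sum_{k_1,\dots,k_p}|f(L_{k_1}\cdots L_{k_p})|^2 .
\]
The right side is positive unless $f$ vanishes on $\mathcal W$. So the diagonal block of $G$ in each degree is positive definite. For $v\ne0$, the nonnegative polynomial $y\mapsto\langle v,D_yGD_yv\rangle$ therefore has a positive leading coefficient. Consequently,
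\begin{equation}\label{average}
\mathbb E[D_YGD_Y]>0
\end{equation}
for every real random variable $Y$ with finite moments and infinite support.

\emph{Step 2: short and intermediate times.} Write $\Phi_t=\sum_n\varepsilon^{2n}\mu_n(t)\mathcal L^n$, where
\[
\mu_0=1,\qquad\mu_{n+1}(t)=\int_0^t(1-e^{-(t-s)})\mu_n(s)\,ds .
\]
Induction gives $0\le\mu_n(t)\le\min\{t^{2n}/(2n)!,\ t^n/n!\}$, and $\mu_n(t)/t^n\to1/n!$ as $t\to\infty$.

We use Kac's representation of the telegraph equation \cite{Kac}. Let $N_s$ be a Poisson process of rate $1/2$ and $X_t=\int_0^t(-1)^{N_s}ds$. Then $y=\mathbb E\cosh(\lambda X_t)$ solves $\ddot y+\dot y=\lambda^2y$ with $y(0)=1$, $\dot y(0)=0$. Hence $(2n)!\,\mu_n(t)=\mathbb EX_t^{2n}$.

Put $\sigma=\min\{t,\sqrt t\}$ and $x=\varepsilon\sigma$. By (\ref{scaling}) with $C=1$, there is $C_1>0$, independent of $t$ and $\varepsilon$, such that for $0<x\le1$
\begin{equation}\label{approx}
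\big\Vert D_x^{-1}\chi(\Phi_t)D_x^{-1}-G(t)\big\Vert\le C_1x,\qquad G(t)=\mathbb E[D_{X_t/\sigma}GD_{X_t/\sigma}] .
\end{equation}
The event $N_t=1$ has probability $te^{-t/2}/2$, and conditionally on it $X_t/t$ is uniform on $[-1,1]$. Since $G\ge0$, (\ref{average}) bounds $G(t)$ below by a positive multiple of $tI$ for $t\le1$. On $[1,\infty)$, $G(t)$ is continuous and positive definite. Its limit at infinity is (\ref{average}) for a centered Gaussian $Y$ of variance $2$, and is also positive definite. Thus $G(t)\ge C_2\min\{t,1\}I$ for some $C_2>0$.

Let $\delta=\min\{1,C_2/C_1\}$. If $\varepsilon\le\delta$ and $\varepsilon^2t\le\delta^2$, then $x\le1$ and $C_1x\le C_2\min\{t,1\}$. By (\ref{approx}), $\Phi_t$ is CP.

\emph{Step 3: long times.} For small $\varepsilon$, define $\Lambda=\frac12(\sqrt{1+4\varepsilon^2\mathcal L}-1)$ by its power series, and put $\mathcal L_\varepsilon=\Lambda/\varepsilon^2$. The solution of (\ref{tele}) is
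\[
\Phi_t=e^{\varepsilon^2t\mathcal L_\varepsilon}\mathcal B_t,\qquad\mathcal B_t=(1+2\Lambda)^{-1}\big(1+\Lambda+\Lambda e^{-t(1+2\Lambda)}\big).
\]
As $\varepsilon\to0$, we have $\mathcal L_\varepsilon\to\mathcal L$, and $\mathcal B_t\to\mathrm{id}$ uniformly in $t\ge0$. These maps lie in $\mathfrak W$ and preserve Hermiticity. By Step 1 and compactness, for all small $\varepsilon$ both $e^{\tau\mathcal L_\varepsilon}$ and $e^{\tau\mathcal L_\varepsilon}\mathcal B_t$ are CP for every $\tau\in[\delta^2,2\delta^2]$ and $t\ge0$. If $\varepsilon^2t\ge\delta^2$, write $\varepsilon^2t=n\tau$ with an integer $n\ge1$ and $\tau$ in this interval. Then $\Phi_t=(e^{\tau\mathcal L_\varepsilon})^{n-1}(e^{\tau\mathcal L_\varepsilon}\mathcal B_t)$ is CP.
\end{proof}

In several common situations there is no need to compute $G$.

\begin{corollary}\label{c:simple}
Suppose that $d=2$, or that the $L_k$ commute with each other. Then the conditions of Theorem~\ref{t:general} are equivalent to (\ref{Q}) alone.
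\end{corollary}

\begin{proof}
Assume (\ref{Q}). If $d=2$, then $\mathcal W_2=\mathcal W$. This follows from the Cayley--Hamilton theorem when $\dim\mathcal W_1\le2$, and from $\dim\mathcal W\le4$ otherwise. The degree-one block of $G$ is a principal submatrix of $\chi(\mathcal J)/2\ge0$ and is decoupled from the rest. On degrees $0$ and $2$, the form of $G$ is $|\theta|^2-\mathrm{Re}(f(K)\bar\theta)+\mathcal L^2[f]/24$, with $\theta\in\mathbb C$ and $f$ a test functional. Its minimum over $\theta$ is nonnegative by (\ref{L2}) and (\ref{ineq}).

Now let the $L_k$ commute. Replacing $K$ by $K_0=\sum\kappa_{jk}L_jL_k$ changes $\mathcal L^n$ only by terms of total degree below $2n$, so it leaves $G$ unchanged. By the necessity proof above, it suffices to show that the modified equation is CP for $\gamma\equiv1$. Consider the commuting superoperators
\[
\mathcal P=z^2+K_0\cdot I+I\cdot K_0^\dagger,\qquad
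\mathcal R=(\mathcal P^2-4K_0\cdot K_0^\dagger)^{-1},\qquad
\Delta=\mathcal J^2-4K_0\cdot K_0^\dagger .
\]
By the Cauchy--Schwarz inequality, $\Delta[f]\ge0$ for every $f$, so $\Delta$ is CP. For large $z$, the Laplace transform of the solution map is
\begin{equation}\label{series}
z(\mathcal P-\mathcal J)^{-1}=(z\mathcal P\mathcal R+\mathcal J\,z\mathcal R)\sum_{j\ge0}(\Delta\mathcal R)^j .
\end{equation}
Define $A_t=\cos(t\sqrt{K_0})$ and $B_t=\sin(t\sqrt{K_0})/\sqrt{K_0}$ as power series in $K_0$. The product-to-sum formulas show that $z\mathcal P\mathcal R$ and $z\mathcal R$ are the transforms of $A_t\cdot A_t^\dagger$ and $\frac12B_t\cdot B_t^\dagger$. So $\mathcal R$ is the transform of $\frac12\int_0^tB_s\cdot B_s^\dagger ds$. Inverting (\ref{series}) gives a locally uniformly convergent sum of convolutions of CP maps.
\end{proof}

\begin{remark}
In general $G\ge0$ does not follow from (\ref{Q}). Take a generic pair $L_1,L_2$ in large dimension, so that it generates all matrices and its words of length at most $4$ are independent. Put $K=L_1L_2$. By (\ref{jumps}) and the Perron--Frobenius theorem for irreducible positive maps \cite{EHK}, the dual generator satisfies $\mathcal L^*X=\lambda X$ for some $X>0$ and real $\lambda$. Applying $A\mapsto X^{1/2}AX^{-1/2}$ to $L_1,L_2,K$ and adding $\lambda I/2$ to $K$ gives a Lindblad generator that satisfies (\ref{Q}) and has the same $G$. Use a basis of words, and label $I$, $L_1L_2$, $(L_1L_2)^2$ by $0,2,4$. Then
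\[
G_{00}=1,\quad G_{20}=-\tfrac12,\quad G_{22}=\tfrac14,\quad G_{40}=\tfrac1{24},\quad G_{42}=-\tfrac{11}{720}.
\]
The form of $G$ vanishes on $(1,2,0)$, but $G_{40}+2G_{42}\ne0$. Hence $G$ is not positive semidefinite.
\end{remark}

With one coupling operator, the answer allows for arbitrary Hamiltonians and complex kernels.

\begin{theorem}[One Coupling Operator]\label{t:single}
For the Born equation (\ref{born}) with a single coupling operator $L$, the following are equivalent.

(i) It is initially CP for some $H$ and some regular kernel.

(ii) $L^\dagger L=\alpha I+\beta L+\kappa L^2$ for some $\alpha,\beta,\kappa\in\mathbb C$ with $|\kappa|\le1$.

(iii) It is CP at all times for $H=0$ and $\gamma=\gamma_0e^{-\Gamma t}$, $\Gamma>0$, whenever $\gamma_0/\Gamma^2$ is small enough.

\noindent Every such $L$ is normal. Except when $d=2$ and $L^2=0\ne L$, one may replace ``CP'' by ``positive'' in (i).
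\end{theorem}

\begin{proof}
The equivalence follows from Lemma~\ref{l:test} and Corollary~\ref{c:simple}. The exceptional $L$ violates (ii). So it remains to show that a nonexceptional $L$ obeying (\ref{ineq}) for rank-one test functionals is normal and satisfies (ii). The hypothesis reads
\begin{equation}\label{rankone}
|\langle\xi,M\psi\rangle|\le|\langle\xi,L^2\psi\rangle|\qquad\text{for }\xi\perp\psi,\ \xi\perp L\psi .
\end{equation}
If $L\psi=\lambda\psi$ with $\lambda\ne0$, this gives $\lambda L^\dagger\psi=M\psi\in\mathbb C\psi$. Hence $L$ is the orthogonal direct sum of a normal operator and a nilpotent one.

Suppose the nilpotent summand is nonzero. Choose $0\ne\eta\in\ker L$ with $\ran L\not\subset\mathbb C\eta$. This is possible unless $\ker L=\ran L$ is a line, which is the exceptional case. The vectors $\psi$ with $L\psi\notin\mathbb C\eta$ are dense; fix one. If $\xi\perp L\psi$ and $\langle\xi,\eta\rangle\ne0$, adding a multiple of $\eta$ to $\psi$ makes it orthogonal to $\xi$ without changing $L\psi$, $L^2\psi$ or $M\psi$. By density, the inequality in (\ref{rankone}) therefore holds for all $\xi\perp L\psi$.

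For $\xi\in\ker L^\dagger$ we obtain $\langle\xi,M\psi\rangle=0$ on a dense set of $\psi$, so $L\xi=0$. Counting dimensions, $\ker L=\ker L^\dagger$. Then $\ker L\cap\ran L=0$, which is impossible with a nonzero nilpotent summand. Thus $L$ is normal.

It follows that $M\in\mathcal W$. Choose $\psi$ with a nonzero component in every eigenspace of $L$. The map $A\mapsto A\psi$ is injective on $\mathcal W$, so every functional agrees on $\mathcal W$ with a rank-one functional. Hence (\ref{ineq}) holds for all test functionals, and (ii) follows.
\end{proof}

\begin{corollary}
An operator with at least five distinct eigenvalues satisfies the conditions of Theorem~\ref{t:single} if and only if it is a multiple of a unitary, or is normal with its nonzero eigenvalues on a straight line.
\end{corollary}

\begin{proof}
For normal $L$, condition (ii) says that $|z|^2=F(z):=\alpha+\beta z+\kappa z^2$ on the spectrum. If $\alpha=0$, the nonzero eigenvalues solve $\bar z=\beta+\kappa z$ and so are collinear. If $\alpha\ne0$, substitute $\bar z=F(z)/z$ into the conjugate equation to get $z^2F=\bar\alpha z^2+\bar\beta zF+\bar\kappa F^2$. This equation has degree at most four and at least five roots, so it is an identity. Its constant and linear coefficients give $\kappa=\beta=0$. Conversely, every line has an equation $\bar z=\beta+\kappa z$ with $|\kappa|=1$, and a multiple of a unitary has $L^\dagger L=\alpha I$.
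\end{proof}

These two families contain the familiar CP models, namely Hermitian coupling to telegraph noise \cite{BFP} and unitary kicks at renewal times \cite{Budini}.

\begin{remark}
Finite temperature corresponds to $L_1=\sqrt{\nu_-}A$ and $L_2=\sqrt{\nu_+}A^\dagger$ with $\nu_\pm>0$ and $K=M$. For the qubit lowering operator, (\ref{ineq}) reads $2-\sqrt3\le\nu_+/\nu_-\le2+\sqrt3$. This recovers the short-time obstruction of \cite{BV09}, and Corollary~\ref{c:simple} gives CP dynamics at all times throughout the closed interval. On the other hand, suppose $I,A,A^\dagger$ and the four products of length two are independent. Then the coefficients in (\ref{Q}) are unique and $\sum|\kappa_{jk}|^2=\nu_-/\nu_++\nu_+/\nu_-\ge2$. No temperature, Hamiltonian or regular kernel then makes (\ref{born}) initially CP.
\end{remark}

\section{Subspace Attractivity}

Let $\mathcal H_I=\mathcal H_S\oplus\mathcal H_R$ be an orthogonal decomposition with projections $\Pi_S,\Pi_R$. Throughout this section $\mathcal H_S$ is \emph{proper}, meaning that both summands are nonzero. As in \cite{ZLDFP}, operators are written in blocks,
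\[
A=\begin{pmatrix}A_S&A_P\\A_Q&A_R\end{pmatrix}.
\]

\begin{definition}[Invariance and Attractivity \cite{TV08,ZLDFP}]
$\mathcal H_S$ is invariant if every state initially supported in $\mathcal H_S$ remains so. It is attractive if, in addition, $\rho(t)-\Pi_S\rho(t)\Pi_S\to0$ for every initial state.
\end{definition}

For (\ref{io}), the first assertion of the next lemma is contained in \cite{ZLDFP}.

\begin{lemma}\label{l:inv}
Let $\mathcal H_S$ be invariant for (\ref{io}), or for (\ref{born}) with one coupling operator. Then $H_Q=L_Q=M_Q=0$. If $\ker L=\ker L^\dagger$, then $L_P=0$. If $L_P=0$, then $\tr\rho_R$ is conserved.
\end{lemma}

\begin{proof}
We have $\Phi_t\Pi_S=\Pi_S+t\mathcal A\Pi_S+\frac{t^2}2(\mathcal A^2+\gamma_0\mathcal L)\Pi_S+o(t^2)$. The first-order term forces $[H,\Pi_S]=0$. The $R$ block of $\mathcal L\Pi_S$ is $2L_QL_Q^\dagger$, so $L_Q=0$. Its $Q$ block is then $-M_Q$, so $M_Q=0$.

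If $\ker L=\ker L^\dagger$, then $L$ is the orthogonal sum of zero and an invertible operator. So there is a polynomial $F$ for which $LF(L)$ is the orthogonal projection onto $\ran L$. Thus $L^\dagger=MF(L)$ maps $\mathcal H_S$ into itself, that is, $L_P=0$. Finally, if $L_P=0$, then $\Pi_R$ commutes with $H$ and every $L^\dagger(u)$, and cyclicity of the trace gives $\tr(\Pi_R\dot\rho)=0$.
\end{proof}

We shall also use an elementary family of channels. Suppose $M=\zeta\Pi_R$ with $\zeta>0$, and $\ran L\subset\mathcal H_S$. For $p\in\mathbb R$ and $b\in\mathbb C$, let
\begin{equation}\label{damp}
\Psi_{p,b}\rho=(\Pi_S+b\Pi_R)\rho(\Pi_S+\bar b\Pi_R)+(p-|b|^2)\Pi_R\rho\Pi_R+\frac{1-p}\zeta L\rho L^\dagger .
\end{equation}
This map preserves the trace, multiplies $\rho_R$ by $p$, and multiplies $\rho_Q$ by $b$. It is CP if $|b|^2\le p\le1$. Conversely, positivity alone forces these inequalities. To see this, test it on a vector $\psi_R\in\mathcal H_R$, and on $\psi_S+\epsilon\psi_R$ with $\psi_S\in\mathcal H_S$ and $\epsilon\to0$.

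\begin{theorem}[Attractivity for the Born Equation]\label{t:nogo}
Suppose that (\ref{born}) has one coupling operator and a regular kernel, and is initially positive. Then $\tr\rho_R$ is conserved whenever $\mathcal H_S$ is invariant. In particular, no proper subspace is attractive. In contrast, every proper subspace is attractive for some equation (\ref{born}) that has two coupling operators and kernel $e^{-3t}$, and is CP at all times.
\end{theorem}

\begin{proof}
Outside the exceptional case of Theorem~\ref{t:single}, $L$ is normal and Lemma~\ref{l:inv} applies. In the exceptional case, Lemma~\ref{l:inv} gives $\mathcal H_S=\ker L$ and $[H,\Pi_S]=0$. Then $L(u)$ is a phase times $L$, and $\Phi_t$ has the form (\ref{damp}). The dynamics is therefore initially CP, which contradicts Theorem~\ref{t:single}.

For the last claim we use the renewal construction of \cite{Budini}. Take a unit vector $e_0\in\mathcal H_S$ and an orthonormal basis $e_1,\dots,e_n$ of $\mathcal H_R$. Set $H=0$, $L_1=\Pi_S$ and $L_2=\sum_{j=1}^n|e_{j-1}\rangle\langle e_j|$. Then $M=I$, so $\mathcal E=\mathcal J/2$ is a channel. It fixes the states on $\mathcal H_S$, and $\mathcal E^n$ maps every state into $\mathcal H_S$. The Laplace transform of $\Phi_t$ is $(z+3)[(z+1)(z+2)-2\mathcal E]^{-1}$. Hence
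\begin{equation}\label{renewal}
\Phi_t=\sum_{j\ge0}\pi_j(t)\,\mathcal E^j ,
\end{equation}
where $\pi_j(t)$ is the probability of exactly $j$ renewals up to time $t$, for the waiting-time density $2(e^{-t}-e^{-2t})$. This map is CP. Each $\pi_j(t)$ tends to $0$, so $\mathcal H_S$ is attractive.
\end{proof}

In a Lindblad equation, $L_2$ alone makes $\mathcal H_S$ attractive. A regular memory thus raises the minimal number of coupling operators from one to two.

We now turn to the input-output equation. Let $\Pi_0$ be the orthogonal projection onto $\ker L^\dagger$.

\begin{theorem}[Attractivity for the Input-Output Equation]\label{t:rigid}
Let (\ref{io}) have a regular kernel and be initially CP. Suppose that a proper subspace $\mathcal H_S$ is attractive, or merely that it is invariant and $L_P\ne0$. Then there are real numbers $\omega,h,\zeta$, with $0<\zeta\le\Vert L\Vert^2$, such that

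(i) $H=\omega L^\dagger L+hI$;

(ii) $\Pi_0(M^2-2L^\dagger ML-\zeta M)\Pi_0=0$;

(iii) $2\gamma(0)\le\zeta\omega^2$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:inv}, $\ker L\ne\ker L^\dagger$. So $L$ is singular and not normal, and $\Pi_0M\Pi_0\ne0$. For (\ref{io}),
\[
\mathcal V(s,r)\rho=\gamma(u)[L(s)U_u\rho U_u^\dagger,L^\dagger(r)]+\text{h.c.},
\]
and consequently
\begin{equation}\label{Vio}
\mathcal V(s,r)[f]=2\gamma(u)\,\mathrm{Re}\Big\{f(L(s)U_u)\overline{f(L(r)U_u)}-f(L^\dagger(r)L(s)U_u)\overline{f(U_u)}\Big\}.
\end{equation}

\emph{Third order.} For a test functional $f$, (\ref{dyson}) and (\ref{Vio}) yield
\[
\tilde\Phi_t[f]=-\frac{\gamma_0t^3}3\,\mathrm{Im}\big(f(M)\overline{f(H)}\big)+o(t^3).
\]
Thus $M$ and $H$ are linearly dependent modulo $\spn\{I,L\}$, since otherwise we could choose $f(M)=i$ and $f(H)=1$.

The operators $I,L,L^\dagger,M$ are independent. Indeed, a relation among them would give a nontrivial Hermitian relation $a_1M+a_2L+\bar a_2L^\dagger+a_3I=0$ with $a_1,a_3$ real. If $a_1\ne0$, completing the square shows that a translate of $L$ is a multiple of a unitary. If $a_1=0$, then $L^\dagger\in\spn\{I,L\}$. In both cases $L$ would be normal.

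It follows that $H=\omega M+\beta L+hI$. Hermiticity and independence force $\beta=0$ and $\omega,h\in\mathbb R$. This proves (i). The constant does not affect (\ref{io}), so we set $h=0$.

\emph{Fourth order.} Take a unit vector $\eta\in\ker L$ and a Hermitian $X=\Pi_0X\Pi_0$. Then $U_u\eta=\eta$ and $XL=0$. Define the real numbers
\[
m=\tr(XM),\qquad m_2=\tr(XM^2),\qquad w=\tr(XL^\dagger ML),\qquad\theta=\gamma_0m/2,
\]
and the functionals
\[
f_t(A)=\tr\big(XA(-t/2)\big)+(\theta t^2-\tr X)\langle\eta,A\eta\rangle .
\]
Then $f_t(I)=\theta t^2$. Using $XL=0$ and $[H,M]=0$, we find
\begin{align*}
f_t(L(v)U_u)&=i\omega(v-t/2)\tr(XML)+O(t^2)\qquad(v=r,s),\\
f_t(L^\dagger(r)L(s)U_u)&=m+i\omega uw+O(t^2),\\
f_t(U_u)&=\theta t^2+i\omega um-\tfrac12\omega^2u^2m_2+O(t^3).
\end{align*}
By the last identity in (\ref{ints}), the first product in (\ref{Vio}) contributes $o(t^4)$ to (\ref{dyson}). The second product has real part $m\theta t^2+\omega^2u^2m(w-m_2/2)+O(t^3)$. Moreover, $f_0$ is a test functional with $f_0(L^2)=0$, so $\mathcal L^2[f_0]=2m^2$. Altogether,
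\[
\lim_{t\downarrow0}\frac{\tilde\Phi_t[f_t]}{t^4}
=\theta^2-\gamma_0m\theta+\frac{\gamma_0\omega^2m(m_2-2w)}{12}+\frac{\gamma_0^2m^2}{12}
=\frac{\gamma_0}{12}\,m\,\big[\omega^2(m_2-2w)-2\gamma_0m\big].
\]
Both $m$ and the bracket are real linear forms in $X$. Their product is nonnegative and $m\not\equiv0$, so the bracket is a nonnegative multiple of $m$. Hence $\omega\ne0$ and $m_2-2w=\zeta m$ for a constant $\zeta$ with $\zeta\omega^2\ge2\gamma_0$. This proves (ii) and (iii). For $X=\Pi_0$ we have $m>0$, $w\ge0$ and $m_2\le\Vert L\Vert^2m$, so $\zeta\le\Vert L\Vert^2$.
\end{proof}

Condition (iii) excludes the usual approach to the Markovian limit. For fixed $H$ and $L$ and all large $\Gamma$, the kernel $\Gamma e^{-\Gamma t}$ cannot give both CP dynamics and a proper attractive subspace. Nevertheless, the conditions of Theorem~\ref{t:rigid} can be met, and they are exact when $L^2=0$.

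\begin{theorem}[Direct Pumping]\label{t:pump}
Let $L^2=0\ne L$, and let $H$ and $\gamma_0>0$ be given. There is a regular kernel with $\gamma(0)=\gamma_0$ for which (\ref{io}) is CP at all times and has a proper attractive subspace if and only if, for some real $\zeta,\omega,h$,
\[
M^2=\zeta M,\qquad H=\omega M+hI,\qquad2\gamma_0\le\zeta\omega^2 .
\]
In that case one may take $\mathcal H_S=\ker L$ and $\gamma=\gamma_0e^{-\Gamma t}$ with any $\Gamma\ge\sqrt8\,\zeta|\omega|$.
\end{theorem}

\begin{proof}
\textbf{Necessity}. Since $L^2=0$, we have $ML=0$ and $\Pi_0M=M$. Condition (ii) of Theorem~\ref{t:rigid} therefore reduces to $M^2=\zeta M$.

\textbf{Sufficiency}. Put $\mathcal H_S=\ker L$, $\Omega=\zeta\omega$ and $g=\zeta\gamma_0$. Then $M=\zeta\Pi_R$, $L(u)=e^{-i\Omega u}L$ and $\Omega^2\ge2g$. Substitution in (\ref{io}) gives $\Phi_t=\Psi_{p(t),\,e^{-i\Omega t}c(t)}$, where $p(0)=c(0)=1$ and
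\[
\dot p=-2g\,(e^{-\Gamma t}\cos\Omega t)*p,\qquad\dot c=-g\,e^{-\Gamma t}*c .
\]
Write $q=c^2$. We must show that $q\le p\le1$ and $p\to0$.

Since $\ddot c+\Gamma\dot c+gc=0$, the functions $q$, $y_1=c\dot c$ and $y_2=\dot c^2$ satisfy
\[
\dot q=2y_1,\qquad\dot y_1=y_2-\Gamma y_1-gq,\qquad\dot y_2=-2\Gamma y_2-2gy_1 ,
\]
with $y_1(0)=y_2(0)=0$. The Laplace transforms of $p$ and $q$ are therefore $F_p/(zF_p+2g)$ and $F_q/(zF_q+2g)$, where
\[
F_p=z+\Gamma+\frac{\Omega^2}{z+\Gamma},\qquad F_q=z+\Gamma+\frac{2g}{z+2\Gamma}.
\]
Those of $-\dot p$ and $-\dot q$ are $2g/(zF_p+2g)$ and $2g/(zF_q+2g)$. Subtracting the transforms of $p$ and $q$ gives the exact identity
\begin{equation}\label{identity}
p-q=\frac1{2g}\,(-\dot p)*(-\dot q)*\big(\Omega^2e^{-\Gamma t}-2ge^{-2\Gamma t}\big).
\end{equation}

The last factor is nonnegative because $\Omega^2\ge2g$. Since $\Gamma^2\ge4g$, the function $c$ decreases from $1$ to $0$, so $-\dot q\ge0$. Finally,
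\[
zF_p+2g=T(z)-\frac{\Gamma\Omega^2}{z+\Gamma},\qquad T(z)=z^2+\Gamma z+\Omega^2+2g .
\]
The roots of $T$ are real, because $\Gamma^2\ge8\Omega^2\ge4(\Omega^2+2g)$. Expanding $1/(zF_p+2g)$ geometrically in $\Gamma\Omega^2/[(z+\Gamma)T(z)]$ expresses $-\dot p$ as a sum of convolutions of real exponentials with nonnegative coefficients. Thus $-\dot p\ge0$, and (\ref{identity}) yields $0\le q\le p\le1$. The transform of $p$ stays bounded as $z\downarrow0$, so the nonincreasing function $p$ is integrable and tends to $0$.
\end{proof}

Here $\zeta=\Vert L\Vert^2$, so the bound $2\gamma(0)\le\omega^2\Vert L\Vert^2$ from Theorem~\ref{t:rigid} is attained.

\section{Example}

The three-level system of \cite{ZLDFP} is (\ref{io}) with $\gamma(t)=e^{-3t}$ and
\[
H=\mathrm{diag}(\tfrac12,-\tfrac12,-\tfrac12),\qquad L=|1\rangle\langle1|+|2\rangle\langle3|,\qquad\mathcal H_S=\spn\{|1\rangle,|2\rangle\}.
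\]
The subspace is invariant for every kernel, and $L_P\ne0$. Since $H$ is not an affine function of $M=\mathrm{diag}(1,0,1)$, Theorem~\ref{t:rigid} shows that no regular kernel makes this system initially CP. So exponential kernels do not in general satisfy the standing assumption of \cite{ZLDFP}. The invariance conditions found there do not use that assumption.

For the stated kernel, positivity itself fails. On $\spn\{|2\rangle,|3\rangle\}$ the solution map is $\Psi_{p(t),c(t)}$ with $\Omega=0$, $g=1$ and $\Gamma=3$, that is,
\[
p(t)=2e^{-t}-e^{-2t},\qquad c(t)=e^{-3t/2}\Big(\cosh\frac{\sqrt5\,t}2+\frac3{\sqrt5}\sinh\frac{\sqrt5\,t}2\Big).
\]
Identity (\ref{identity}) holds for every $\Omega$, and here it gives $p-c^2=-(-\dot p)*(-\dot q)*e^{-6t}<0$. Hence $\Phi_t$ is not positive at any $t>0$. For instance, starting from $(|2\rangle+|3\rangle)/\sqrt2$, the $2\times2$ block of $\rho(6)$ has determinant $[p(2-p)-c^2]/4\approx-1.0\times10^{-3}$. A plot of the population $\tr\rho_R(t)=p(t)\tr\rho_R(0)$ does not reveal this.

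The example can be repaired by passing to (\ref{born}) and adding a second coupling operator $L_2=|2\rangle\langle2|$. Then $M=I$, and both coupling operators commute with $H$. So $\Phi_t$ is $e^{t\mathcal A}$ composed with (\ref{renewal}), and it is CP at all times. The channel $\mathcal E$ maps every state into $\mathcal H_S$, and $\pi_0(t)=2e^{-t}-e^{-2t}$. Thus $\mathcal H_S$ is attractive, with the same population curve as before.

\section{Conclusion and Future Work}

We have determined which finite-dimensional Lindblad generators can be multiplied by a regular scalar kernel without losing complete positivity. For regular kernels, a positive Born equation needs two coupling operators to stabilize a proper subspace, and two suffice. The CP input-output equation can do so with one, but only when $H$ is an affine function of $L^\dagger L$ with sufficiently large slope. These restrictions concern the approximate equations. They do not prevent an exact system-bath evolution from stabilizing a subspace.

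Three questions remain open. For (\ref{io}) with $L^2\ne0$ we have only necessary conditions. For (\ref{born}) with noncommuting coupling operators, we do not know whether a Hamiltonian can restore complete positivity when (\ref{Q}) holds but $G\ge0$ fails. Finally, kernels that vanish or are singular at the origin, including those with a Markovian part, require a different analysis.

\end{document}
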